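# Minimax Regret for Reinforcement Learning in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Markov decision process may not know which transitions are random and which are chosen by an adversary. For this problem, with $S$ states, $A$ actions and $m$ episodes of length $T$, Lim, Xu and Mannor bounded the regret against the minimax value by $\tilde{\mathcal O}(ST^{3/2}\sqrt{Am})$. We give an efficient algorithm with regret $\tilde{\mathcal O}(T^{3/2}\sqrt{SAm})$ for every $m$, with no lower-order term. We also prove a lower bound that matches it up to logarithmic factors when $S$ and $m$ are polynomially large and $T$ is at least logarithmic in $S$. In that regime, the minimax rate exceeds the purely stochastic rate by a factor of about $\sqrt T$.

## 1 Introduction

A policy computed for a Markov decision process (MDP) can perform badly if the transition probabilities change during execution. Robust MDPs [Nilim and El Ghaoui, 2005, Iyengar, 2005] guard against this by planning for the worst transitions in given uncertainty sets. Such protection is wasted on the parts of the system that are merely random.

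[Lim et al., 2013] (see also [Lim et al., 2016]) proposed to learn where protection is needed. In their model, each state-action pair is either stochastic with an unknown distribution or adversarial within a known set, and the learner is not told which. Their algorithm OLRM has regret $\tilde{\mathcal O}(ST^{3/2}\sqrt{Am})$, which matched what UCRL2 [Jaksch et al., 2010] guaranteed for stochastic MDPs. The stochastic rate has since been lowered to $\tilde{\mathcal O}(T\sqrt{SAm})$, for $SA\ge T$ and large $m$ [Azar et al., 2017], and this rate is optimal [Domingues et al., 2021].

Later work on unobserved adversaries treats more general models, in which the uncertainty sets are also unknown. [Tian et al., 2021] obtain regret of order $m^{2/3}$, and [Liu et al., 2026a] refine this for mildly non-stationary opponents. [Appel and Kosoy, 2025] reach $\sqrt m$ with a factor $S^{3/2}$. [Liu et al., 2026b] obtain $\tilde{\mathcal O}(T^{3/2}S'\sqrt{Am})$, where $S'$ counts stage-state pairs. The last two algorithms are not efficient. [Schlisselberg et al., 2026] study partially adversarial transitions with a stronger benchmark, at a cost exponential in the number of adversarial stages. To our knowledge, every existing $\sqrt m$ bound that covers the model of Lim et al. is at least linear in $S$, and the only known lower bound is the stochastic one.

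In this work we improve both bounds. Our algorithm has regret $\tilde{\mathcal O}(T^{3/2}\sqrt{SAm})$, a gain of $\sqrt S$ over OLRM under the same assumptions. We then show that the factor $T^{3/2}$ is necessary, even though the model does not depend on the stage.

Section 2 describes the model and the obstacles. Section 3 gives the algorithm and states both results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Problem setting

We use the model of [Lim et al., 2013]. The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S$ and $A$. For each pair $x=(s,a)$, the learner knows a reward $r(x)\in[0,1]$ and a nonempty compact set $\mathcal U(x)$ of distributions on $\mathcal S$.

An unknown set $\mathcal F$ of pairs is *adversarial*. Whenever $x\in\mathcal F$ is executed, an adversary picks the next-state distribution from $\mathcal U(x)$. It may use the instance, the history and its own randomness. Every other pair is *stochastic*, with a fixed unknown distribution $p_x$. The learner sees the next state but not the distribution behind it. We write $pv=\sum_s p(s)v(s)$.

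Two obstacles stand in the way of a $\sqrt S$ bound.

1. **Value estimates need not converge to the minimax values.** An adversary may behave well for as long as it likes. Sharp analyses of stochastic MDPs use this convergence to move the extra factor of $S$ into a lower-order term.
2. **Value estimates can be correlated with sampling noise.** This applies even at stochastic pairs, because the adversary sees their samples and influences the values of their successors.

As an example of the second obstacle, let $p$ be uniform and let $\hat P$ be the empirical distribution of $n\ge S$ samples. If $v$ equals $T$ where $\hat P>p$ and $0$ elsewhere, then $(\hat P-p)v=\frac T2\|\hat P-p\|_1$, which is typically of order $T\sqrt{S/n}$. The stochasticity check of OLRM tolerates errors of this size, so an adversarial pair can cause them without being detected.

We avoid the problem by evaluating each *change* in the value estimate only on samples drawn after that change.

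## 3 Algorithm and main result

Each episode has stages $t=0,\dots,T-1$ and an arbitrary start state. By robust dynamic programming [Nilim and El Ghaoui, 2005, Iyengar, 2005], the minimax values satisfy $V_T^*=0$ and

$$V_t^*(s)=\max_a\big\{r(s,a)+\sigma_{s,a}(V^*_{t+1})\big\},\qquad \sigma_x(v)=\begin{cases}p_xv,&x\notin\mathcal F,\\ \min_{p\in\mathcal U(x)}pv,&x\in\mathcal F.\end{cases}$$

With $s_t^i,a_t^i$ the state and action at stage $t$ of episode $i$, the regret is

$$\Delta(m)=\sum_{i=1}^m\Big(V_0^*(s_0^i)-\sum_{t=0}^{T-1}r(s_t^i,a_t^i)\Big).$$

Figure 1 shows our algorithm, OLFS (optimistic learning from fresh samples). It keeps a table $\tilde V_t(s)$, $0\le t\le T$, whose entries only decrease. For each pair $x$ it also keeps the set $\mathcal C(x)\subseteq\{\mathrm{sto},\mathrm{adv}\}$ of types not yet refuted. Each type $c$ supplies a forecast $f^c_t(x)$ of the stage-$t$ value of the next state. As in [Efroni et al., 2019], the table is updated only at the current state.

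> **Input:** $\mathcal S,\mathcal A,T,r,\mathcal U$ and $\delta\in(0,1)$.
>
> Initialize $\tilde V_t(s)=T-t$, $\mathcal C(x)=\{\mathrm{sto},\mathrm{adv}\}$ and $E^c(x)=0$ for all $t,s,x,c$.
>
> At each step, in state $s$ at stage $t$:
>
> 1. Choose $a\in\mathcal A$ and $c\in\mathcal C(s,a)$ to maximize $r(s,a)+f^c_{t+1}(s,a)$. Put $x=(s,a)$, $f=f^c_{t+1}(x)$ and $q=r(x)+f$. Execute $a$.
> 2. If $t\le T-2$, observe the next state $s'$ and record $(\tilde V,s')$ as a *visit* of $x$. Add $f-\tilde V_{t+1}(s')$ to $E^c(x)$, and apply the check of Section 3.2 to $(x,c)$.
> 3. For $u=0,\dots,T$, set $\tilde V_u(s)\leftarrow\min\{\tilde V_u(s),\ q+(t-u)_+\}$.

Figure 1: The OLFS algorithm.

### 3.1 Computing optimistic forecasts

The adversarial forecast is $f_t^{\mathrm{adv}}(x)=\min_{p\in\mathcal U(x)}p\tilde V_t$.

For the stochastic forecast, let $(V^1,y_1),\dots,(V^n,y_n)$ be the recorded visits of $x$. For $j\le0$, let $V^j$ be the initial table. For $n\ge1$ and $0\le k\le\lfloor\log_2n\rfloor$, define

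$$D_t^{n,k}=V_t^{\,n+1-2^{k+1}}-V_t^{\,n+1-2^k}\ \ge 0 .$$

These vectors sum over $k$ to $V^0_t-V^n_t$. Moreover, $D_t^{n,k}$ is determined before the last $2^k$ samples are drawn. Put

$$L_n=4\log\frac{2SATn}{\delta},\qquad \Lambda_n=\big\{2^i:\ i\in\mathbb Z,\ |i|\le\lceil\log_2(nT)\rceil\big\}.$$

We estimate the mean of $D_t^{n,k}$ from below, in the manner of [Catoni, 2012], by

$$\hat D_t^{n,k}=\max_{\lambda\in\Lambda_n}\frac1{\lambda2^k}\Big(\sum_{j=n+1-2^k}^n\log\big(1+\lambda D_t^{n,k}(y_j)\big)-L_n\Big).$$

Let $B_t^n$ be $T-t-\sum_k\hat D_t^{n,k}$ clipped to $[0,T-t]$, and let $B_t^0=T-t$. The stochastic forecast is $f_t^{\mathrm{sto}}(x)=B_t^n$.

Estimating value differences separately is a known form of variance reduction [Sidford et al., 2018, Zhang et al., 2020]. Recursive and dyadic versions for sampled value iteration appear in [Jin et al., 2024] and [arXiv:2612.20059]. Here the learner controls neither when the table changes nor when samples arrive, and we bound the *cumulative* error for every such schedule.

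### 3.2 Consistency check

Let $n$ be the number of visits of $x$, including the current one. Type $c$ *fails* at $x$ if

$$E^c(x)>13\,TL_n^{3/2}\sqrt n. \tag{1}$$

A failing type is removed from $\mathcal C(x)$, unless it is the only one left.

Comparing predicted with realized values is the idea of [Lim et al., 2013], who build on [Bubeck and Slivkins, 2012]. Their threshold is of order $T\sqrt{nS}$, whereas (1) depends on $S$ only through a logarithm. Since we check both types, we do not need $p_x\in\mathcal U(x)$.

### 3.3 Main result

**Theorem 1.** *For every instance and every adversary, with probability at least $1-\delta$, OLFS satisfies*

$$\Delta(m)\le 28\,L_{mT}^{3/2}\;T^{3/2}\sqrt{SAm}\qquad\text{for all }m\ge1 .$$

Each step of OLFS needs $A$ linear minimizations over uncertainty sets, the same operation that OLRM uses. The remaining computation is polynomial in $S,A,T,m$. Taking $\delta=1/(2m)$ gives a bound of the same order on the expected regret.

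The stochastic lower bound already shows that the dependence on $S$, $A$ and $m$ is optimal up to logarithms. The next theorem shows the same for $T$.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let*

$$A\ge2,\qquad S\ge T^{17},\qquad T\ge256(\lceil\log_2S\rceil+3),\qquad m\ge SAT^7 .$$

*For every algorithm there are an instance and an adversary such that*

$$\mathbb E\,\Delta(m)\ge c_0\Big(\frac T{\log S}\Big)^{3/2}\sqrt{SAm}.$$

*The instance has a fixed start state, and $p_x\in\mathcal U(x)$ for all $x\notin\mathcal F$.*

In particular, no algorithm has regret $\tilde{\mathcal O}(T^{3/2-\alpha}\sqrt{SAm}+\mathrm{poly}(S,A,T))$ for any $\alpha>0$. To see this, take $A=2$, $S=T^{17}$ and $m$ a large power of $T$.

## 4 Analysis of OLFS

We first bound the error of the stochastic forecast. We then show that true types survive the check and that the table is optimistic.

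Call a table $V$ *regular* if $V_T=0$ and $0\le V_t(s)-V_{t+1}(s)\le1$ for all $s$ and $t<T$.

**Lemma 1.** *The table $V^*$ and all tables produced by OLFS are regular. If $V\ge W$ are regular, then for all $s$ and $t$,*

$$\big(V_t(s)-W_t(s)\big)^2\le2\sum_{u=0}^T\big(V_u(s)-W_u(s)\big). \tag{2}$$

*Proof.* We have $0\le V^*_{T-1}-V^*_T\le1$. The Bellman operator is monotone and commutes with adding constants, so $V^*$ is regular by induction.

The initial table of OLFS is regular. While the table is regular, all forecasts are nonnegative, so $q\ge0$. The sequence $u\mapsto q+(t-u)_+$ has decrements in $[0,1]$, and this property is preserved under minima. Hence step 3 preserves regularity.

For (2), put $D_u=V_u(s)-W_u(s)\ge0$. Then $|D_u-D_{u+1}|\le1$ and $D_T=0$, so $D_t\le T-t$. Therefore

$$\sum_uD_u\ge\sum_{i=0}^{T-t}(D_t-i)_+\ge\int_0^{D_t}(D_t-z)\,dz=D_t^2/2.\qquad\square$$

In the next two lemmas we index time by the visits of a fixed pair $x$. If there are only finitely many, we continue the record with fictitious visits that repeat the last table. For stochastic $x$, these draw independent samples from $p_x$.

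**Lemma 2.** *With probability at least $1-2\delta/3$, every $x\notin\mathcal F$ satisfies $B_t^n\ge p_xV_t^n$ for all $n\ge0$ and all $t$, and*

$$\sum_{j=1}^n\max_t\big(B_t^{j-1}-p_xV_t^j\big)\le12\,TL_n^{3/2}\sqrt n\qquad\text{for all }n\ge1. \tag{3}$$

*Proof.* Fix $x,n,k$, a stage $t<T$ and $\lambda\in\Lambda_n$. (At $t=T$, both $B_t^n$ and $V_t^n$ vanish.) Write $D=D_t^{n,k}$, $\mu=p_xD$ and $v=p_x(D^2)$.

Condition on the history just before $y_{n+1-2^k}$ is drawn. Then $D$ is fixed, and $y_{n+1-2^k},\dots,y_n$ are independent with law $p_x$. For $y\sim p_x$,

$$\mathbb E[1+\lambda D(y)]\le e^{\lambda\mu},\qquad \mathbb E\frac1{1+\lambda D(y)}\le1-\lambda\mu+\lambda^2v\le e^{-\lambda\mu+\lambda^2v}.$$

Apply Markov's inequality to the two corresponding products over the samples. Except with probability $2e^{-L_n}$,

$$2^k(\lambda\mu-\lambda^2v)-L_n\le\sum_{j=n+1-2^k}^n\log(1+\lambda D(y_j))\le2^k\lambda\mu+L_n .$$

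There are at most $n$ values of $k$ and $3nT$ values of $\lambda$, and $e^{-L_n}\le\delta/(16SAT^2n^4)$. The total failure probability is thus at most $\sum_n6\delta/(16n^2)<2\delta/3$. Outside this event,

$$0\le\mu-\hat D_t^{n,k}\le\min_{\lambda\in\Lambda_n}\Big(\lambda v+\frac{2L_n}{\lambda2^k}\Big)\le3\sqrt{\frac{L_nv}{2^k}}+\frac{4L_n}{n2^k}. \tag{4}$$

To verify the last step, let $\lambda^*=\sqrt{2L_n/(2^kv)}\in[1/(nT),\infty]$. If $\lambda^*\le\max\Lambda_n$, a grid point within a factor $\sqrt2$ of $\lambda^*$ gives the first term. Otherwise $\lambda=\max\Lambda_n\ge n$ gives the second.

Summing the first inequality of (4) over $k$ gives $B_t^n\ge p_xV_t^n$. Clipping preserves this inequality and cannot increase the error, because $p_xV^n_t\in[0,T-t]$.

For (3), define $\Phi_j=2\sum_up_xV_u^j$. This sequence is nonnegative, nonincreasing and at most $2T^2$. By (2), for every $t$,

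$$p_x\big((D_t^{j,k})^2\big)\le\Phi_{j+1-2^{k+1}}-\Phi_{j+1-2^k}=:2^k\phi_{j,k}.$$

By (2) and Jensen's inequality, we also have $p_x(V_t^{j-1}-V_t^j)\le\sqrt{\Phi_{j-1}-\Phi_j}$. For fixed $k$, each decrement of $\Phi$ occurs in at most $2^k$ of the differences above, so $\sum_j\phi_{j,k}\le2T^2$.

By (4) and the Cauchy–Schwarz inequality, the left side of (3) is at most

$$\sum_{j=1}^n\Big(\sqrt{\Phi_{j-1}-\Phi_j}+3\sqrt{L_n}\sum_{k\le\log_2n}\sqrt{\phi_{j,k}}+\frac{8L_n}j\Big)\le T\sqrt{2n}\Big(1+3\sqrt{L_n}\log_2(2n)\Big)+16L_n\sqrt n .$$

Since $L_n\ge4\log2$ and $\log_2(2n)\le L_n/(4\log2)$, this is at most $12TL_n^{3/2}\sqrt n$. $\square$

**Lemma 3.** *With probability at least $1-\delta$, the conclusions of Lemma 2 hold and the true type of every pair passes every check.*

*Proof.* Fix $x$ and let $c$ be its true type. At visit $j$, let $t_j$ be the stage, let $p^j$ be the actual next-state distribution, and let $I_j$ indicate that step 1 chose $c$. Set $I_j=0$ at fictitious visits. The variables

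$$X_j=I_j\big(p^jV^j_{t_j+1}-V^j_{t_j+1}(y_j)\big)$$

are martingale differences with conditional range at most $T$. By the Azuma–Hoeffding inequality, $\sum_{j\le n}X_j\le T\sqrt{nL_n/2}$ except with probability $e^{-L_n}$. Over all $x$ and $n$, these probabilities sum to less than $\delta/3$.

Let $f_j$ be the forecast used at visit $j$. After $n$ visits,

$$E^c(x)=\sum_{j\le n}I_j\big(f_j-p^jV^j_{t_j+1}\big)+\sum_{j\le n}X_j .$$

If $x\in\mathcal F$, the first sum is nonpositive because $p^j\in\mathcal U(x)$. If $x\notin\mathcal F$, it is at most the left side of (3), whose terms are nonnegative because $B_t^{j-1}\ge p_xV_t^{j-1}\ge p_xV_t^j$. In neither case can (1) occur. $\square$

**Lemma 4.** *On the event of Lemma 3, $\tilde V\ge V^*$ at all times, and $q\ge V_t^*(s)$ at every step.*

*Proof.* The initial table dominates $V^*$. Suppose all tables so far do. For each pair $x$ at the current state, the true type is still in $\mathcal C(x)$, and its forecast is at least $\sigma_x(V_{t+1}^*)$. This follows from monotonicity if $x\in\mathcal F$, and from $B_{t+1}^n\ge p_xV_{t+1}^n$ otherwise. Thus $q\ge V_t^*(s)$.

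By regularity, $V_u^*(s)\le q+(t-u)_+$ for all $u$. So step 3 preserves $\tilde V\ge V^*$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 3, and number the steps $\tau=1,\dots,mT$. Let $\tilde V^\tau$ be the table at the start of step $\tau$. Let $s_\tau,r_\tau,q_\tau$ be the state, the reward and the value of $q$ at that step.

At the last stage of an episode, $q_\tau=r_\tau$. At a stage $t\le T-2$, let $e_\tau$ be the amount added to $E^c(x)$, and put

$$d_\tau=\tilde V^\tau_{t+1}(s_{\tau+1})-\tilde V^{\tau+2}_{t+1}(s_{\tau+1})\ge0 .$$

Step 3 ensures $\tilde V^{\tau+2}_{t+1}(s_{\tau+1})\le q_{\tau+1}$. Hence

$$q_\tau=r_\tau+e_\tau+\tilde V^\tau_{t+1}(s_{\tau+1})\le r_\tau+e_\tau+d_\tau+q_{\tau+1}.$$

Summing within each episode and applying Lemma 4 at its first step gives $\Delta(m)\le\sum_\tau e_\tau+\sum_\tau d_\tau$.

Let $n_x$ be the number of visits of $x$, and let $L=L_{mT}$. The true type never fails, so the other type is removed at its first failure. Since $e_\tau\le T$, every visited pair has $E^c(x)\le13TL^{3/2}\sqrt{n_x}+T$ for both types. Therefore

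$$\sum_\tau e_\tau\le27\,TL^{3/2}\sum_x\sqrt{n_x}\le27\,TL^{3/2}\sqrt{SAmT}.$$

Finally, let $\Psi_\tau=2\sum_{s,u}\tilde V_u^\tau(s)\le2ST^2$. By (2), $d_\tau^2\le\Psi_\tau-\Psi_{\tau+2}$. Thus $\sum_\tau d_\tau^2\le4ST^2$, and so $\sum_\tau d_\tau\le2T\sqrt{SmT}$. Adding the two bounds proves the theorem. $\square$

## 5 Lower bound

We now prove Theorem 2. Ignoring logarithms, we split the episodes into $T^2$ windows and each episode into $T$ rounds. In each round the learner faces a bandit with $SA/T$ arms, one of which is profitable in the current window. That arm is stochastic, so earlier samples might be expected to identify it. The adversary prevents this by correlating downstream values with its sampling noise, and the learner has to search again in every window.

Auxiliary notation in this section is independent of Sections 3 and 4. Set

$$h=\lceil\log_2S\rceil,\quad d=2h+6,\quad n=\Big\lfloor\frac T{8d}\Big\rfloor,\quad N=n^2,\quad J=N^6,\quad G=\Big\lfloor\frac S{8nN}\Big\rfloor,\quad K=NGA,$$

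$$M=\Big\lceil\frac mN\Big\rceil,\quad k=\Big\lceil\frac{32M}K\Big\rceil,\quad\epsilon=\frac1{32\sqrt k},\quad\eta=\frac1{2N},\quad\rho=\frac\epsilon\eta .$$

The hypotheses of Theorem 2 give

$$16\le n\le\frac T{64},\qquad512\le\frac{SA}{16n}\le K\le\frac{SA}{8n},\qquad n^6\le k\le\frac{64M}K,\qquad\rho\le\frac1{16n}. \tag{5}$$

For $a,b\in\mathbb R^J$, write $\langle a,b\rangle=\frac1J\sum_ja(j)b(j)$.

### 5.1 The MDP

Split the episodes into consecutive *windows* $w=1,\dots,N$, of lengths $m_w\in\{\lfloor m/N\rfloor,M\}$. There are $n$ *classes* $q=0,\dots,n-1$, each consisting of $2N$ *groups*. For $w=\ell n+u+1$ with $0\le\ell,u<n$, define

$$\lambda_w=n-\ell,\qquad i(w,q)=(q+u)\bmod n .$$

Window $w$ will use class $q$ in round $i(w,q)$. If $v<w$, then either $\lambda_v\ge\lambda_w+1$, or $\lambda_v=\lambda_w$ and $i(v,q)\ne i(w,q)$. Hence

$$\lambda_v+|i(v,q)-i(w,q)|\ge\lambda_w+1\qquad(v<w). \tag{6}$$

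Round $i$ will begin at stage $t_i=2n+1+di$. Note that $t_n+2\le T/4$.

We use the following conventions.

- We subtract $1/2$ from all rewards, which leaves the regret unchanged. Rewards then lie in $[-1/2,1/2]$, and unspecified rewards are $0$.
- Each $\mathcal U(x)$ consists of all distributions on the successors listed for $x$.
- Where fewer than $A$ actions are described, the others are copies of a described action.
- A *tree* is a deterministic binary tree, navigated by the learner, with all leaves at depth $h$. A tree with $\ell\le S$ leaves needs at most $2\ell+h+1$ states.

There are four absorbing states: *heaven* with reward $1/2$, the *sink* with reward $0$, and two states with rewards $\pm1/d$. The other states are as follows.

1. **Start.** The start state has $N$ successors. Successor $w$ is the first of a chain of $2n$ states, each with reward $-\lambda_w/(2n)$, which leads to the hub $H_{w,0}$.
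2. **Hubs.** At $H_{w,i}$, $0\le i\le n$, the learner may *quit*. If $i<n$, it may instead *play*. Playing earns $\epsilon/8$ and leads to the root of a tree. The leaves of this tree are the gates $(w,g)$, for the groups $g$ of the class $q$ with $i(w,q)=i$.
3. **Gates.** The successors of gate $(w,g)$ are the sink ("closed") and the root of the tree of group $g$ ("open"). This second tree has $G$ leaves and is shared by all windows.
4. **Arms.** The $GA$ pairs at those leaves are the *arms* of $g$. Their successors are the *relays* $(g,j,y)$, with $1\le j\le J$ and $y=\pm1$.
5. **Relays.** The successors of $(g,j,y)$ are the *judges* $(g,j,y,v)$, $1\le v\le N$.
6. **Judges.** For $g$ in class $q$, the successors of $(g,j,y,v)$ are heaven and two *payoff states* $(v,q,\pm)$. These have reward $\pm1/4$ and lead to $H_{v,\,i(v,q)+1}$.
7. **Exits.** Quitting at $H_{w,i}$ leads to a state where the learner picks a sign $\pm$. It then passes through a chain of $D=\lceil T/2\rceil$ states, each with reward $\big(\lambda_w\pm(T-t_i-2-D)/d\big)/D$, to the absorbing state with reward $\mp1/d$.

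The rewards in item 7 are admissible because $n+T/d\le T/4$. Going from one hub to the next takes $d$ steps. Quitting at $H_{w,i}$ at a stage $t\le t_n$ earns a total of exactly $\lambda_w\pm(t-t_i)/d$. Consequently,

$$V^*_{t_{i'}}(H_{w,i})\ge\lambda_w+|i-i'|\qquad(0\le i,i'\le n). \tag{7}$$

The group trees use at most $2nN(2G+h+1)\le S/2+2nN(h+1)$ states. There are $4n^{17}$ judges and $4n^{15}$ relays, and the remaining states number at most $30T^5$. By (5) and $S\ge T^{17}$, the total is at most $S$. We pad with unreachable states.

### 5.2 Hidden parameters and the adversary

Independently for each class, assign distinct groups to the $N$ windows uniformly at random. Let $w(g)$ be the window of group $g$, with $w(g)=\infty$ if $g$ is unassigned. For each assigned group, draw uniformly and independently one of its arms, called its *target*, and two vectors $\theta_g,\ z_{g,w(g)}\in\{\pm1\}^J$. All other arms are *decoys*.

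The stochastic pairs are those with a single successor, together with the following pairs for each assigned group $g$.

- The target moves to $(g,j,y)$ with probability $(1+\rho\,\theta_g(j)y)/(2J)$.
- The gate $(w(g),g)$ is always open.
- The judge $(g,j,y,w(g))$ moves to the payoff state with sign $y\,z_{g,w(g)}(j)$.
- The judges $(g,j,y,v)$ with $v>w(g)$ move to heaven.

All other pairs are in $\mathcal F$. The rewards and uncertainty sets do not depend on these random choices.

The adversary keeps a vector $b_g\in(-1,1)^J$ for each assigned group, initially $0$. When the target of $g$ produces $(j,y)$, it updates

$$b_g(j)\leftarrow\frac{b_g(j)+\rho y}{1+\rho\,b_g(j)y}. \tag{8}$$

At the start of window $w$, it announces a *key* $z_{g,w}\in\{\pm1\}^J$ for every group. (The learner is free to ignore these announcements.)

- If $w=w(g)$, the key is the vector already drawn.
- If $w<w(g)<\infty$ and $\|b_g\|_\infty<1-\eta$, the coordinates are drawn independently with
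$$\Pr[z_{g,w}(j)=z]=\frac{1+\theta_g(j)\,(b_g(j)-\eta z)}{2\,(1+\theta_g(j)b_g(j))},\qquad z=\pm1. \tag{9}$$
 The adversary then sets $b_g\leftarrow b_g-\eta z_{g,w}$.
- In every other case the key is uniform. If this happens with $w<w(g)<\infty$, we call $g$ *exposed* in window $w$.

During window $w$, the adversary acts as follows.

- It sends the start state to chain $w$.
- It closes gate $(w,g)$ if $w(g)<w$ or $g$ is exposed. All other gates $(w,g)$ are open.
- At a decoy of $g$, it draws $j$ uniformly and then $y$ with mean $-\epsilon\sum_{v\le w}z_{g,v}(j)$. This mean is at most $\rho/2$ in absolute value.
- It sends relay $(g,j,y)$ to judge $(g,j,y,w)$. If that judge is adversarial, it sends it to the payoff state with sign $y\,z_{g,w}(j)$.

Rule (9) is an instance of the splitting lemma of [Aumann and Maschler, 1995]. The idea that a party who knows a distribution can devalue old samples through its choice of queries appears in adaptive data analysis [Elder, 2016].

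### 5.3 Analysis

The *public history* consists of the learner's random seed, the states and actions so far, and the announced keys. Given the identities and windows of the targets, each $b_g$ is a function of the public history.

**Lemma 5.** *Condition on the identities and windows of the targets. Given the public history, each newly announced key is uniform. A pull of the target of $g$ produces a uniform $j$ and then a sign $y$ with mean $\rho\,b_g(j)$.*

*Proof.* We show by induction that, given the public history, the signs $\theta_g(j)$ are independent with means $b_g(j)$, and the unannounced vectors $z_{g,w(g)}$ are uniform and independent of them and of each other.

A target pull has a likelihood that depends on one sign, and (8) is Bayes' rule for that sign. Under (9), the joint probability of $\theta_g(j)=\theta$ and $z_{g,w}(j)=z$ is $(1+\theta(b_g(j)-\eta z))/4$. So $z$ is uniform, the new posterior mean is $b_g(j)-\eta z$, and the coordinates remain independent.

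All other keys are uniform and independent of the signs. All other transitions have laws determined by the public history, since the judges visited in window $w$ use only keys of window $w$. This completes the induction, and both claims follow. $\square$

The next lemma follows the change-of-measure argument for bandits in [Auer et al., 2002]. The additional work is to control what the earlier windows reveal. We use Freedman's inequality [Freedman, 1975] in the following form. A martingale started at $0$, with increments bounded by $R$ and total conditional variance at most $\nu$, ever reaches $a>0$ with probability at most $\exp\big(-a^2/(2\nu+2Ra/3)\big)$.

**Lemma 6.** *Fix a class $q$ and a window $w$. The expected number of pulls, during window $w$, of the target of class $q$ assigned to $w$ is at most $m_w/2$.*

*Proof.* Condition on the identities and windows of all other targets. The target $x$ in question is then uniform over $(N+1)GA\ge K$ arms. Let $P_x$ be the law of the public history through window $w$ given $x$. Let $P_0$ be the law under the same rules when class $q$ has no group assigned to $w$. Under $P_0$ every candidate $x$ is a decoy, and $P_0$ does not depend on $x$.

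Fix $x$, with group $g$, and compute $b_g$ from the public history as under $P_x$. Let $\xi$ be the sum of the changes made to $b_g$ by (8). Stop the history at the end of window $w$, or as soon as one of the following occurs:

- (i) $x$ has been pulled $Nk$ times in total;
- (ii) $x$ has been pulled $k$ times in window $w$;
- (iii) $\|\xi\|_\infty>1/2$.

Before stopping, at the start of any window $v<w$, we have $\|b_g\|_\infty\le1/2+(N-2)\eta<1-\eta$. So $g$ is not exposed, and its gate is open under both laws. By Lemma 5, the two stopped processes differ only in the conditional law of $y$ at pulls of $x$. In window $v\le w$, the mean of $y$ given $j$ is

$$\rho\,\xi(j)-\epsilon\sum_{u\le\min(v,w-1)}z_{g,u}(j)\ \text{ under }P_x,\qquad-\epsilon\sum_{u\le v}z_{g,u}(j)\ \text{ under }P_0 .$$

For random signs with means $a$ and $a'$, where $|a'|\le1/2$, the KL divergence is at most $(a-a')^2/(1-a'^2)\le2(a-a')^2$. A pull therefore contributes at most $4\rho^2\|\xi\|_2^2/J$ to the divergence, plus $4\epsilon^2$ if it occurs in window $w$.

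Let $\xi^l$ be the value of $\xi$ after $l$ pulls, frozen at the stopping time. A pull changes one uniformly chosen coordinate by

$$\frac{\rho y\,(1-b_g(j)^2)}{1+\rho\,b_g(j)y}.$$

This change is at most $2\rho$ in absolute value, and by Lemma 5 it has conditional mean zero under $P_x$. Hence $\mathbb E_x\|\xi^l\|_2^2\le4\rho^2l$. Since $\rho^2Nk=N^3/256$, the chain rule gives, for the stopped histories,

$$\mathrm{KL}(P_x\,\|\,P_0)\le\frac{8(\rho^2Nk)^2}J+4\epsilon^2k=2^{-13}+2^{-8}\le2^{-7}.$$

By Pinsker's inequality, their total variation distance is at most $1/16$.

Each episode has at most one pull in class $q$. So on every history, at most $M/k\le K/32$ arms meet the count in (i), and at most $K/32$ meet the count in (ii). Averaged over $x$, the probability of stopping by (i) or (ii) is thus at most $1/16$ under $P_0$, and at most $1/8$ under $P_x$.

Under $P_x$, each coordinate of $\xi^l$ is a martingale with increments at most $2\rho\le1/(8n)$. Its total conditional variance is at most $4\rho^2Nk/J\le1/(64n)$. By Freedman's inequality and $n\ge16$, the probability of stopping by (iii) is at most $2Je^{-3n}=2n^{12}e^{-3n}\le1/16$.

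So with probability at least $13/16$, the target is pulled fewer than $k$ times in window $w$. By (5) and $M\le2m_w$, we have $k\le m_w/4$. The expected number of pulls is at most $m_w/4+3m_w/16\le m_w/2$. $\square$

It remains to compare the learner's reward with the minimax value. Let $Z$ be the largest absolute value among the following variables:

- $\epsilon\,\langle\sum_{v<w}z_{g,v},\,z_{g,w}\rangle$, for all $g$ and $w$;
- $\rho\,(\langle\theta_g,z_{g,w}\rangle-\mu_{g,w})$, for all assigned $g$ and $w\le w(g)$.

Here $\mu_{g,w}$ is the conditional mean of $\langle\theta_g,z_{g,w}\rangle$ given the targets, $\theta_g$ and the public history before the key is announced. In particular, $\mu_{g,w(g)}=0$.

Each variable has second moment at most $\rho^2/J$. For the first kind, this holds because the key is uniform by Lemma 5. For the second, it holds because the coordinates of the key are conditionally independent. There are at most $4nN^2$ variables, so

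$$\mathbb EZ\le\sqrt{4nN^2\rho^2/J}=4\epsilon n^{-3/2}\le\epsilon/16. \tag{10}$$

**Lemma 7.** *For every realization, the minimax value of the start state is at least $n\kappa$, where $\kappa=\epsilon/8-Z/4$.*

*Proof.* Chain $w$ has total reward $-\lambda_w$. It therefore suffices to prove, for every $w$ and $i$,

$$V^*_{t_i}(H_{w,i})\ge\lambda_w+(n-i)\kappa .$$

For $i=n$ this follows from (7). We proceed by backward induction.

At $H_{w,i}$ with $i<n$, the learner can play, choose the group $g$ with $w(g)=w$, pass its gate and pull its target. Consider the adversary's choice of $v$ at the resulting relay $(g,j,y)$.

- If $v=w$, the judge is stochastic. By induction, its value is at least $\lambda_w+(n-i-1)\kappa+y\,z_{g,w}(j)/4$.
- If $v>w$, the judge leads to heaven, which is worth at least $3T/8\ge\lambda_w+1$.
- If $v<w$, the judge leads to heaven or to a payoff state. By (6) and (7), its value is at least $\lambda_w+3/4$.

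Since $(n-i-1)\kappa\le n\epsilon/8\le1/2$, the bound in the first case holds in all three. The mean of $y\,z_{g,w}(j)$ at the target is $\rho\langle\theta_g,z_{g,w}\rangle\ge-Z$. Adding the reward $\epsilon/8$ for playing completes the induction. $\square$

*Proof of Theorem 2.* In window $w$, the only hubs that the learner reaches are the $H_{w,i}$, each at stage $t_i$. An episode ends either by quitting, which exactly repays the initial cost $\lambda_w$, or in the sink, which forfeits $\lambda_w\ge1>\epsilon/8$. Its total reward is therefore at most the sum, over its at most $n$ pulls, of the *gains* $\epsilon/8+y\,z_{g,w}(j)/4$.

We bound the conditional mean of a gain given the hidden parameters and the past. There are three cases.

- At a decoy, $y\,z_{g,w}(j)$ has mean at most $-\epsilon+Z$. The mean gain is at most $Z/4$.
- At a target with $w(g)>w$, the gate was open, so the key was drawn by (9). That rule gives $\theta_g(j)z_{g,w}(j)$ the mean $-\eta/(1+\theta_g(j)b_g(j))\le-\eta/2$. Thus $\rho\langle\theta_g,z_{g,w}\rangle\le-\epsilon/2+Z$, and the mean gain is again at most $Z/4$.
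- At a target with $w(g)=w$, the mean gain is at most $\epsilon/8+Z/4$.

Groups with $w(g)<w$ cannot be reached. By Lemma 6, the expected total number of pulls of the third kind is at most $nm/2$. With Lemma 7 and (10), this gives

$$\mathbb E\,\Delta(m)\ge nm\Big(\frac\epsilon8-\frac{\mathbb EZ}4\Big)-nm\Big(\frac\epsilon{16}+\frac{\mathbb EZ}4\Big)\ge\frac{nm\epsilon}{32}.$$

By (5) and $M\le2m/N$, we have $k\le2^{11}m/(nSA)$. Hence

$$\mathbb E\,\Delta(m)\ge2^{-16}\,n^{3/2}\sqrt{SAm},\qquad\text{where } n\ge\frac T{16d}\ \text{ and }\ d=\mathcal O(\log S).$$

This expectation averages over the hidden parameters. Some fixed choice of them, together with its adversary, therefore satisfies the same bound. $\square$

## 6 Conclusion

In the episodic model of Lim, Xu and Mannor, an efficient algorithm achieves regret $\tilde{\mathcal O}(T^{3/2}\sqrt{SAm})$ for all parameter values. Under the conditions of Theorem 2, this is the minimax rate up to logarithmic factors. We have not optimized the exponents in those conditions. When $S$ is small relative to $T$, a gap of $\sqrt T$ to the stochastic lower bound remains. Our upper bound relies on the bounded total decrease of a finite-horizon value table, and we leave the average-reward case open.
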